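# Horizon-Independent Guarantees for Affine Policies under Joint Chance Constraints with Second-Order Moment Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the reliability that is lost when a multistage program with a joint chance constraint is solved over affine policies. The system is linear and time-varying, with $n$ states and $p$ outputs per stage, and the outputs must stay in compact convex sets. The disturbances are additive and may be arbitrarily correlated over time. Only their mean and covariance matrix are known. If some nominal trajectory keeps a relative margin $\beta$ to the constraints, we prove that the worst-case violation probability of the best affine policy is at most $(2n+\sqrt p)^2/\beta^2$ times that of the best measurable policy. This factor depends neither on the horizon nor on the covariance matrix. For polyhedral constraints, one semidefinite program (SDP) finds a policy with this guarantee. We show that the factor must grow at least linearly with $n$ and $p$, and that without a margin it can grow linearly with the horizon. For a single water reservoir with arbitrary bounds on levels and releases, no margin is needed and the factor is at most 300.

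## 1 Introduction

Dynamic planning problems in hydrology, energy and control often involve a linear system

$$s_1=0,\qquad s_{t+1}=A_ts_t+B_tx_t,\qquad y_t=C_ts_t+D_tx_t+F_t\tilde\xi+f_t,\qquad t=1,\dots,T, \tag{1}$$

with states $s_t\in\mathbb R^n$, outputs $y_t\in\mathbb R^p$, decisions $x_t$ of any dimension, and a random vector $\tilde\xi\in\mathbb R^k$ that collects the disturbances of all stages. The matrices $F_t$ and the vectors $f_t$ are unrestricted. They can therefore absorb an initial state as well as additive disturbances in the state equation. Stacking the stages, we write $y=Gx+F\tilde\xi+f$.

At time $t$ the decision maker observes $P_t\tilde\xi$ for a given matrix $P_t$. Nothing is forgotten, so the subspaces $\mathcal N_t=\ker P_t$ satisfy $\mathbb R^k=\mathcal N_0\supseteq\mathcal N_1\supseteq\dots\supseteq\mathcal N_T$. This covers forecasts, delays and partial observations. A *policy* $\pi$ selects each $x_t$ as a Borel function of $P_t\tilde\xi$. It is *safe* at $\xi$ if the resulting outputs lie in a given set $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_T$. Its *risk* is

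$$\rho(\pi)=\sup_{\mathbb P\in\mathcal P}\ \mathbb P\big(y_t\notin\mathcal K_t\text{ for some }t=1,\dots,T\big), \tag{2}$$

where $\mathcal P$ contains all distributions with mean $\mu$ and covariance matrix $\Sigma\succ0$. The requirement $\rho(\pi)\le\epsilon$ is a distributionally robust joint chance constraint.

Two approximations are commonly used to handle this constraint. The policy is restricted to be affine, and the probability is replaced by a Conditional Value-at-Risk. Building on Chen *et al.* [7], Zymler, Kuhn and Rustem [20] showed that the second step is essentially lossless once the inequalities are scaled optimally. They applied this result to a water reservoir operated by affine rules, and they left the cost of the first step unquantified. That cost is the gap between

$$\rho^\star=\inf\{\rho(\pi):\pi\text{ is a policy}\}\qquad\text{and}\qquad\rho^{\rm aff}=\inf\{\rho(\pi):\pi\text{ is an affine policy}\}.$$

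Linear rules for chance constrained reservoirs go back to ReVelle *et al.* [15], and their performance has long been debated [16]. They became standard in robust optimization and control through Ben-Tal *et al.* [2] and Goulart *et al.* [9]. They are known to be optimal in several special settings. These include scalar systems with interval uncertainty [5], unconstrained linear-quadratic control with Wasserstein ambiguity [18], and the distributionally robust control problems of Murthy and Padmanabhan [13]. In general they are suboptimal [17], and already for two stages the loss can grow polynomially with the number of constraints [3]. Multistage bounds are available for covering problems, where over-provisioning is always feasible [4]. Dual decision rules estimate the loss for a given instance [12].

None of these results bounds $\rho^{\rm aff}/\rho^\star$. The difficulty is that neither the event in (2) nor the set $\mathcal P$ decomposes over time. Dynamic programming in the state $s_t$ is therefore unavailable, and a loss of a constant factor per stage would compound.

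In this paper we show that the losses do not accumulate. Throughout, we set

$$\kappa=(2n+\sqrt p)^2 .$$

Our contributions are the following.

1. In Section 2 we study symmetric convex constraints that must hold on a symmetric convex uncertainty set, which may couple all stages. Linear feedback matches any policy after the constraints are inflated by $\kappa$, or by $\sqrt\kappa$ if the uncertainty set is an ellipsoid.
2. In Section 3 we prove that $\rho^{\rm aff}\le\kappa\beta^{-2}\rho^\star$ for compact convex constraints that admit a nominal plan with margin $\beta$. For polyhedral constraints, one SDP achieves this bound. We show that the dimensions and the margin cannot be removed from it. For elliptical distributions, and for symmetric convex supports with a covariance bound, we give analogous results in which the loss is measured by the size of the disturbances.
3. In Section 4 we treat a single reservoir without support information and remove the margin assumption. For any $\delta\in(0,1]$, an affine rule earns a fraction $1-\delta$ of the profit of any sufficiently reliable policy, while the risk level grows by a factor of at most $300/\delta^2$.

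We do not determine the exact dependence on $n$, which lies between linear and quadratic, and we have not optimized the constants.

Several ideas are borrowed. The passage from a maximum norm to a weighted Euclidean norm is familiar from projection constants [10] and oblivious routing [14]. Our notion of recoverability is modeled on Arveson's distance formula [1]. The basis in Section 2.2 is a time-varying inner factorization [8]. The inequality in the Appendix extends an estimate of Boyd and Doyle [6] to time-varying systems.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. The nuclear norm of a matrix is the sum of its singular values. For subspaces $\mathcal V\supseteq\mathcal W$ we put $\mathcal V\ominus\mathcal W=\mathcal V\cap\mathcal W^\perp$. A set is symmetric if it equals its negative, and $\|\cdot\|_{\mathcal U}$ is the gauge of a symmetric convex set $\mathcal U$. For $Q\succ0$ we let $\mathcal U_Q=\{z:z^{\mathsf T}Qz\le1\}$. A subscript $t$ selects the block (row) of stage $t$, and a tilde marks a random object.

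## 2 Affine Policies for Robust Constraints

A matrix $X$ is *causal* if each block row $X_t$ vanishes on $\mathcal N_t$. The affine policies are the maps $x=\bar x+X(\xi-\mu)$ with $X$ causal. In this section we extract a convex condition from the existence of a nonlinear policy. We then show that this condition yields a causal matrix $X$.

### 2.1 Recoverable Sets

Let $\mathcal L=\mathcal L_1\times\dots\times\mathcal L_T$, where each $\mathcal L_t\subset\mathbb R^p$ is nonempty, compact, convex and symmetric. For $j=0,\dots,T$ define

$$\Gamma_j=\{z\in\mathcal N_j:\ Gx+Fz\in\mathcal L\text{ for some }x\text{ with }x_1=\dots=x_j=0\}. \tag{3}$$

This set is closed, convex and symmetric. It contains the deviations that are invisible up to time $j$ and can be absorbed by someone who learns them in full just afterwards. We call a set $\mathcal U$ *recoverable within* $\mathcal L$ if $\mathcal U\cap\mathcal N_j\subseteq\Gamma_j$ for all $j$.

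**Lemma 2.1** *Let the sets $\mathcal K_t$ be compact and convex, and let $\mathcal L=\frac12(\mathcal K-\mathcal K)$. If a policy is safe at $\xi$ and at $\xi'$, and $\xi-\xi'\in\mathcal N_j$, then $\frac12(\xi-\xi')\in\Gamma_j$. In particular, if $\mathcal U$ is symmetric and a policy is safe on a translate of $\mathcal U$, then $\mathcal U$ is recoverable within $\mathcal L$.*

**Proof:** The decisions at $\xi$ and $\xi'$ agree up to time $j$. Half their difference is a vector $x$ as required in (3). For the second claim, use the points $\xi^0\pm z$, where $\xi^0$ is the translation vector. ∎

### 2.2 A Localized Orthonormal Basis

Let $R=\operatorname{diag}(R_1,\dots,R_T)$, where each $R_t$ has $p$ columns. Denote by $\mathcal Y_0$ the range of $R$, and put

$$\mathcal Y_j=\{RGx:\ x_1=\dots=x_{j-1}=0\},\qquad j=1,\dots,T+1.$$

Then $\mathcal Y_0\supseteq\mathcal Y_1\supseteq\dots\supseteq\mathcal Y_{T+1}=\{0\}$. For a probability vector $w\in\mathbb R^T$ we write $\|e\|_w=\sum_t\sqrt{w_t}\,|e_t|$.

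**Lemma 2.2** *The space $\mathcal Y_0$ has an orthonormal basis $\mathcal B$ such that*

*(i) each $e\in\mathcal B$ lies in $\mathcal Y_j\ominus\mathcal Y_{j+1}$ for some $j\in\{0,\dots,T\}$, and*

*(ii) $\sum_{e\in\mathcal B}\|e\|_w^2\le\kappa$ for every probability vector $w$.*

**Proof:** Let $J_\tau$ be the orthogonal projection that sets the blocks $t<\tau$ to zero. Define

$$\mathcal H_\tau=J_\tau\mathcal Y_0\qquad\text{and}\qquad\mathcal W_\tau=\mathcal H_\tau\cap\mathcal Y_1^\perp=\mathcal H_\tau\ominus J_\tau\mathcal Y_1 .$$

The spaces $\mathcal W_\tau$ decrease from $\mathcal W_1=\mathcal Y_0\ominus\mathcal Y_1$ to $\mathcal W_{T+1}=\{0\}$. For $j=1,\dots,T$, choose orthonormal bases of $\mathcal Y_j\ominus\mathcal Y_{j+1}$ and of $\mathcal W_j\ominus\mathcal W_{j+1}$, and give their elements the label $j$. Together these vectors form an orthonormal basis $\mathcal B$ that satisfies (i). The vectors with labels at least $\tau$ span $\mathcal Y_\tau\oplus\mathcal W_\tau$. This space lies in $\mathcal H_\tau$ because $G$ is block lower triangular.

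Decisions taken before time $\tau$ influence the outputs from time $\tau$ onwards only through $s_\tau\in\mathbb R^n$. Hence $\mathcal Y_\tau$ has codimension at most $n$ in $J_\tau\mathcal Y_1$, and the space

$$\mathcal H_\tau\ominus(\mathcal Y_\tau\oplus\mathcal W_\tau)=J_\tau\mathcal Y_1\ominus\mathcal Y_\tau \tag{4}$$

has dimension at most $n$. A basis vector $e$ with label less than $\tau$ is orthogonal to $\mathcal Y_\tau\oplus\mathcal W_\tau$. Therefore $J_\tau e$ belongs to the space (4).

Let $E$ be the matrix with columns $\mathcal B$, and let $E_{tj}$ be its block for stage $t$ and label $j$. Then $E_{tj}=0$ for $t<j$. Every submatrix of $E$ has spectral norm at most one. Each corner $(E_{tj})_{t\ge\tau>j}$ has rank at most $n$, and thus nuclear norm at most $n$. Each diagonal block has rank at most $p$, and thus $\|E_{jj}\|_F\le\sqrt p$. Two applications of Minkowski's inequality give

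$$\Big(\sum_{e\in\mathcal B}\|e\|_w^2\Big)^{1/2}\le\Big(\sum_j\Big(\sum_{t\ge j}\sqrt{w_t}\,\|E_{tj}\|_F\Big)^2\Big)^{1/2}\le\sqrt p+\max_{v\ge0,\,|v|=1}\ \sum_{t>j}\sqrt{w_t}\,v_j\|E_{tj}\|_F .$$

By Lemma A.1 in the Appendix, the maximum is at most $2n$. ∎

### 2.3 From Recoverability to Linear Feedback

**Theorem 2.1** *Let $\mathcal U$ be a closed, convex and symmetric neighborhood of the origin that is recoverable within $\mathcal L$. Then there is a causal matrix $X$ with*

$$(GX+F)\,\mathcal U\subseteq\kappa\mathcal L .$$

*If $\mathcal U=\mathcal U_Q$ is an ellipsoid, then $\kappa$ can be replaced by $\sqrt\kappa$.*

**Proof:** Assume first that $\mathcal U$ is compact and that every $\mathcal L_t$ has interior points, so that its polar $\mathcal L_t^\circ$ is compact. The smallest achievable inflation factor is

$$\gamma=\min_{X\text{ causal}}\ \max\{a^{\mathsf T}(GX+F)_tz:\ 1\le t\le T,\ a\in\mathcal L_t^\circ,\ z\in\mathcal U\}.$$

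The minimum is attained because we minimize a norm of $GX+F$ over an affine space. By the minimax theorem, there are finitely many triples $(t_i,a_i,z_i)$ of the above kind and a probability vector $\lambda$ such that the linear functional

$$\ell(Y)=\sum_i\lambda_i\,a_i^{\mathsf T}Y_{t_i}z_i$$

satisfies $\inf_X\ell(GX+F)=\gamma$. As the causal matrices form a linear space, we obtain

$$\ell(F)=\gamma\qquad\text{and}\qquad\ell(GX)=0\quad\text{for all causal }X. \tag{5}$$

Let $R_t$ be the matrix with rows $\sqrt{\lambda_i}\,a_i^{\mathsf T}$ for those $i$ with $t_i=t$. Let $Z$ be the matrix with columns $\sqrt{\lambda_i}\,z_i$, ordered like the rows of $R$, and put $w_t=\sum_{i:t_i=t}\lambda_i$. Then $\ell(Y)=\operatorname{Tr}(RYZ)$. The Cauchy–Schwarz inequality within each stage shows that, for every vector $e$,

$$\|Ze\|_{\mathcal U}\le\|e\|_w\qquad\text{and}\qquad e^{\mathsf T}Ry\le\|e\|_w\quad\forall y\in\mathcal L. \tag{6}$$

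We claim that $Z\mathcal Y_j\subseteq\mathcal N_j$ for $j=0,\dots,T$. This is trivial for $j=0$. For $j\ge1$, take $x$ with $x_1=\dots=x_{j-1}=0$ and any $v\in\mathcal N_j^\perp$. The matrix $xv^{\mathsf T}$ is causal, so (5) gives $0=\operatorname{Tr}(RGxv^{\mathsf T}Z)=v^{\mathsf T}ZRGx$. This proves the claim.

Let $\mathcal B$ be the basis from Lemma 2.2, and consider an element $e\in\mathcal Y_j\ominus\mathcal Y_{j+1}$ of it. By the claim, $Ze\in\mathcal N_j$. Recoverability then provides $x$ with $x_1=\dots=x_j=0$ and $Gx+FZe\in\|Ze\|_{\mathcal U}\,\mathcal L$. The vector $RGx$ lies in $\mathcal Y_{j+1}$ and is orthogonal to $e$. Hence, by (6),

$$e^{\mathsf T}RFZe=e^{\mathsf T}R(Gx+FZe)\le\|e\|_w\|Ze\|_{\mathcal U}.$$

The range of $RFZ$ lies in $\mathcal Y_0$, so its trace can be evaluated in the basis $\mathcal B$. This yields

$$\gamma=\operatorname{Tr}(RFZ)\le\sum_{e\in\mathcal B}\|e\|_w\|Ze\|_{\mathcal U}. \tag{7}$$

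By (6) and Lemma 2.2 (ii), the right-hand side is at most $\kappa$. If $\mathcal U=\mathcal U_Q$, then

$$\sum_{e\in\mathcal B}\|Ze\|_{\mathcal U}^2\le\|Q^{1/2}Z\|_F^2=\sum_i\lambda_i\|z_i\|_{\mathcal U}^2\le1,$$

and the Cauchy–Schwarz inequality in (7) gives $\gamma\le\sqrt\kappa$.

In the general case, intersect $\mathcal U$ with the ball of radius $r$ and add the ball of radius $1/r$ to each $\mathcal L_t$. This preserves recoverability, and it leaves an ellipsoid unchanged for large $r$. The resulting matrices $GX+F$ remain bounded as $r\to\infty$, because $\mathcal U$ is a neighborhood of the origin. They lie in a closed affine space, and any limit point has the required property. ∎

## 3 Affine Policies for Joint Chance Constraints

**Standing Assumptions.** In this section every $\mathcal K_t$ is compact and convex with nonempty interior, and $\mathcal L=\frac12(\mathcal K-\mathcal K)$. A deterministic plan $\bar x$ has *margin* $\beta\in(0,1]$ if its nominal output $\bar y=G\bar x+F\mu+f$ satisfies

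$$\bar y+\beta\mathcal L\subseteq\mathcal K. \tag{8}$$

For box constraints, (8) says that each nominal output keeps a distance of at least $\beta/2$ times the width of its interval from both endpoints. When the task is to track a nominal trajectory within symmetric tolerances, we have $\beta=1$.

### 3.1 Near-Optimality of Affine Policies

The set on which a nonlinear policy is safe can be very irregular. Under moment information, however, it always contains an ellipsoid that certifies almost the same risk. We use the following known result, see [20, Lemma A.2] and also [19]. For every Borel set $\mathcal S$, the value $\sup_{\mathbb P\in\mathcal P}\mathbb P(\tilde\xi\in\mathcal S)$ is the infimum of $\mathbb E\,q(\tilde\xi)$ over all quadratic functions $q$ with $q\ge0$ on $\mathbb R^k$ and $q\ge1$ on $\mathcal S$. The expectation is the same for all $\mathbb P\in\mathcal P$.

**Lemma 3.1** *If $\rho(\pi)<\epsilon<1$, then there are $\xi^0$ and $Q\succ0$ such that $\pi$ is safe on $\xi^0+\mathcal U_Q$ and*

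$$\langle Q,\Sigma\rangle+(\xi^0-\mu)^{\mathsf T}Q(\xi^0-\mu)\le\epsilon .$$

*This holds for any Borel set $\mathcal K$.*

**Proof:** Let $\mathcal S$ be the set on which $\pi$ is unsafe, and choose $q$ as above with $\mathbb E\,q(\tilde\xi)<\epsilon$. After adding a small multiple of $|\xi|^2$, we can write $q(\xi)=(\xi-\xi^0)^{\mathsf T}Q_0(\xi-\xi^0)+r$ with $Q_0\succ0$ and $0\le r<\epsilon$. The first term has an expectation $\theta<\epsilon-r\le\epsilon(1-r)$. Choose $\sigma$ with $\theta/\epsilon<\sigma<1-r$, and put $Q=Q_0/\sigma$. The stated inequality then holds, and on $\xi^0+\mathcal U_Q$ we have $q\le\sigma+r<1$. ∎

**Theorem 3.1** *If some plan has margin $\beta$, then*

$$\rho^\star\le\rho^{\rm aff}\le\frac{(2n+\sqrt p)^2}{\beta^2}\,\rho^\star .$$

**Proof:** Only the second inequality needs a proof, and we may assume that $\rho^\star<1$. Fix $\epsilon\in(\rho^\star,1)$. Lemmas 3.1 and 2.1 provide an ellipsoid $\mathcal U_Q$ that is recoverable within $\mathcal L$ and satisfies $\langle Q,\Sigma\rangle\le\epsilon$. By Theorem 2.1, there is a causal $X$ with $(GX+F)\,\mathcal U_Q\subseteq\sqrt\kappa\,\mathcal L$. With $Q'=\kappa\beta^{-2}Q$, this reads

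$$(GX+F)\,\mathcal U_{Q'}\subseteq\beta\mathcal L. \tag{9}$$

By (8), the affine policy $\bar x+X(\xi-\mu)$ is safe on $\mu+\mathcal U_{Q'}$. Markov's inequality bounds its risk by $\langle Q',\Sigma\rangle\le\kappa\beta^{-2}\epsilon$. Now let $\epsilon$ decrease to $\rho^\star$. ∎

### 3.2 Computing a Near-Optimal Policy

The exact reformulation in [20] involves bilinear matrix inequalities, whose scaling parameters are tuned by a local search. No such search is needed for the guarantee of Theorem 3.1.

Assume that $\mathcal K_t=\{y_t:a_{ti}^{\mathsf T}y_t\le b_{ti}\ \forall i\}$ with all $a_{ti}\ne0$. Condition (8) is then linear in $(\bar x,\beta)$, so a plan of maximal margin can be found by linear programming. Let $\bar x$ have margin $\beta$, and let $d_{ti}=b_{ti}-a_{ti}^{\mathsf T}\bar y_t>0$ be its slacks. Consider the SDP

$$\begin{array}{rll}\rho^{\rm sdp}=&\min&\langle Q,\Sigma\rangle\\[2pt]&\text{s.t.}&X\text{ causal},\quad Y=GX+F,\quad\begin{bmatrix}Q&Y_t^{\mathsf T}a_{ti}\\ a_{ti}^{\mathsf T}Y_t&d_{ti}^2\end{bmatrix}\succcurlyeq0\quad\forall t,i.\end{array} \tag{10}$$

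**Corollary 3.1** *For every feasible point of (10), the policy $\bar x+X(\xi-\mu)$ has risk at most $\langle Q,\Sigma\rangle$. If $\rho^\star<1$, then $\rho^\star\le\rho^{\rm sdp}\le\kappa\beta^{-2}\rho^\star$.*

**Proof:** The matrix inequalities state that $(a_{ti}^{\mathsf T}Y_tz)^2\le d_{ti}^2\,z^{\mathsf T}Qz$ for all $z$. Thus the policy is safe at $\mu+z$ whenever $z^{\mathsf T}Qz\le1$, and Markov's inequality gives the first claim. By (8) and (9), the pair $(X,Q')$ from the proof of Theorem 3.1 is feasible in (10). This gives the upper bound. ∎

Problem (10) therefore also certifies a lower bound on the risk of all measurable policies.

### 3.3 Limits of the Guarantee

The first example shows that the factor in Theorem 3.1 must be at least proportional to $n+p$, even if $\beta=1$.

**Example 3.1** By Kashin's theorem [11], there is a universal constant $c_0>0$ such that each $\mathbb R^{2k}$ has a $k$-dimensional subspace $\mathcal V$ with $\|v\|_1\ge c_0\sqrt{2k}\,|v|$ for all $v\in\mathcal V$. Let the columns of $F$ and $D$ be orthonormal bases of $\mathcal V$ and $\mathcal V^\perp$. Consider the constraint $y=Dx+F\xi\in[-1,1]^{2k}$, where $x$ may depend on all of $\xi$, and let $\mu=0$ and $\Sigma=I/k$.

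This is a one-stage instance with $n=0$ and $p=2k$. It is also an instance with $n=k$ and $p=1$, in which $x$ is stored in the state and one component of $y$ is produced per stage. In both cases $\beta=1$.

Linear programming duality gives

$$\min_x\|Dx+F\xi\|_\infty=\max\{v^{\mathsf T}F\xi:v\in\mathcal V,\ \|v\|_1\le1\}\le\frac{|\xi|}{c_0\sqrt{2k}}.$$

Selecting the minimizer of least norm and using Markov's inequality, we find $\rho^\star\le1/(2c_0^2k)$.

Suppose that an affine policy with output matrix $Y=DX+F$ has risk below $1/2$. Lemma 3.1 yields $Q\succ0$ with $\operatorname{Tr}Q<k/2$ and $Y\mathcal U_Q\subseteq[-1,1]^{2k}$. Since $Y^{\mathsf T}Y\succcurlyeq I$, we obtain $\operatorname{Tr}Q^{-1}\le\operatorname{Tr}(YQ^{-1}Y^{\mathsf T})\le2k$. This contradicts $\operatorname{Tr}Q\cdot\operatorname{Tr}Q^{-1}\ge k^2$. Hence $\rho^{\rm aff}\ge1/2\ge c_0^2k\,\rho^\star$.

The second example shows that the loss can grow with the horizon when the margin is not controlled.

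**Example 3.2** A unit stock must cover random net demands. Let $x_t$ depend on $\xi_1,\dots,\xi_t$, and require

$$(x_t,\ x_t-\xi_t,\ x_1+\dots+x_t)\in[0,1]^3\qquad\forall t.$$

Here $n=1$ and $p=3$. Take $\mu=0$ and $\Sigma=5T^{-3}I$. The policy $x_t=\max\{\xi_t,0\}$ is safe whenever $\|\xi\|_1\le1$. Since $\mathbb E\|\tilde\xi\|_1^2\le T\operatorname{Tr}\Sigma$, we have $\rho^\star\le5/T$.

Suppose that an affine policy has risk below $1/4$. By Lemma 3.1, it is safe on a set $\xi^0+\mathcal U_Q$ with $\xi^0\in\frac12\mathcal U_Q$ and $\operatorname{Tr}Q\le T^3/20$. Let $h_t=\max_{z\in\mathcal U_Q}z_t\ge Q_{tt}^{-1/2}$, and let $z$ attain this maximum. Then

$$2x_t(\xi^0)=x_t(\xi^0+z)+x_t(\xi^0-z)\ge\xi^0_t+h_t\ge h_t/2,$$

so $\sum_th_t\le4$. But Jensen's inequality gives $\sum_tQ_{tt}^{-1/2}\ge\sqrt{20}>4$. Hence $\rho^{\rm aff}\ge1/4\ge(T/20)\rho^\star$.

### 3.4 Other Distributional Information

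Theorem 3.1 converts an inflation of the constraints into a loss in risk by using the quadratic decay of Chebyshev bounds. This is not possible for light tails or bounded supports. The next two results therefore bound the probability of the event

$$(GX+F)(\tilde\xi-\mu)\notin\kappa\mathcal L. \tag{11}$$

If $\bar x$ has margin $\beta$, this also bounds the violation probability of the policy $\bar x+X(\xi-\mu)$ when the deviations from $\mu$ are scaled by $\beta/\kappa$.

We call a distribution *elliptical* with parameters $(\mu,\Sigma)$ if $\Sigma^{-1/2}(\tilde\xi-\mu)$ is invariant in law under orthogonal maps. Gaussian distributions with arbitrary temporal correlation are examples.

**Theorem 3.2** *There is a causal matrix $X$ with the following property. For every elliptical distribution $\mathbb Q$ with parameters $(\mu,\Sigma)$ and every policy $\pi$, the $\mathbb Q$-probability of (11) is at most $2\,\mathbb Q(\pi\text{ is unsafe})$.*

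**Proof:** Let $\Pi_j$ be the projection onto $\mathcal N_j$ that is orthogonal for the inner product defined by $\Sigma^{-1}$. The set

$$\mathcal U=\{z:\ \Pi_jz\in\Gamma_j\ \ \forall j=0,\dots,T\}$$

is a closed, convex and symmetric neighborhood of the origin, and it is recoverable within $\mathcal L$. Let $X$ be given by Theorem 2.1. It suffices to bound the probability that $\tilde z=\tilde\xi-\mu$ lies outside $\mathcal U$.

We use a reflection argument as in Lévy's inequality. Partition the complement of $\mathcal U$ into sets $\mathcal E_j$, according to the largest index $j$ with $\Pi_jz\notin\Gamma_j$. The reflection $z\mapsto z'=z-2\Pi_jz$ preserves the law of $\tilde z$. It also preserves $\mathcal E_j$, because $\Pi_iz'=-\Pi_iz$ for $i\ge j$. For $z\in\mathcal E_j$ we have $\frac12(z-z')=\Pi_jz\notin\Gamma_j$. By Lemma 2.1, $\pi$ is then unsafe at $\mu+z$ or at $\mu+z'$. Hence

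$$\mathbb Q(\tilde z\in\mathcal E_j)\le2\,\mathbb Q(\tilde z\in\mathcal E_j\text{ and }\pi\text{ is unsafe}).$$

Summing over $j$ completes the proof. ∎

Next, let $\Xi$ be a closed convex neighborhood of $\mu$ that is symmetric about $\mu$. Let $\mathcal P_\Xi$ contain all distributions on $\Xi$ with mean $\mu$ whose covariance matrix is *at most* $\Sigma$ in the semidefinite order.

**Theorem 3.3** *Suppose that some policy has a worst-case violation probability $\rho<\epsilon\le1/2$ over $\mathcal P_\Xi$. Then there is a causal matrix $X$ for which (11) has probability at most $2\epsilon$ under every $\mathbb P\in\mathcal P_\Xi$.*

**Proof:** Put $\tilde z=\tilde\xi-\mu$. Let $\phi(m,S)$ be the supremum of the policy's violation probability over all distributions on $\Xi$ with $\mathbb E\,\tilde z=m$ and $\mathbb E\,\tilde z\tilde z^{\mathsf T}\preccurlyeq S$. This function is concave and nondecreasing in $S$. Point masses show that it is finite near $(0,\Sigma)$. It thus has a supergradient $(v,Q)$ at that point, with $Q\succcurlyeq0$. For $z\in\Xi-\mu$ we get

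$$q(z):=\rho+v^{\mathsf T}z+z^{\mathsf T}Qz-\langle Q,\Sigma\rangle\ \ge\ \phi(z,zz^{\mathsf T})\ \ge\ 0,$$

and $q(z)\ge1$ if the policy is unsafe at $\mu+z$.

Choose $\theta\in(\rho/\epsilon,1)$ and let $\mathcal U=\{z\in\Xi-\mu:q(z)+q(-z)\le\theta\}$. This set is closed, convex and symmetric. It is a neighborhood of the origin because $2q(0)\le2\rho<\theta$. The policy is safe on $\mu+\mathcal U$, so Lemma 2.1 and Theorem 2.1 apply. Finally, Markov's inequality gives $\mathbb P(\tilde z\notin\mathcal U)\le2\rho/\theta\le2\epsilon$ for all $\mathbb P\in\mathcal P_\Xi$. ∎

## 4 The Water Reservoir Problem

We now consider the reservoir of [20, Section 4] with the ambiguity set $\mathcal P$, that is, without support information. The release $x_t$ may depend on the inflows $\xi_1,\dots,\xi_t$, and the level is $l_t=l_0+\sum_{i\le t}(\xi_i-x_i)$. The joint chance constraint comprises the conditions

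$$l_t^-\le l_t\le l_t^+\qquad\text{and}\qquad x_t^-\le x_t\le x_t^+\qquad\forall t=1,\dots,T. \tag{12}$$

The bounds may vary arbitrarily over time. We assume that $x_t^-\ge0$, and only $x_t^+$ may be infinite. Given prices $c\ge0$, the profit of a policy is $\inf_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}(c^{\mathsf T}x)$.

This is an instance of (1) with $n=1$ and $p=2$, so $\kappa=(2+\sqrt2)^2$. Its margin may be arbitrarily small. We will show that one nominal plan nevertheless offers nearly as much slack as any other, on all time windows at once.

### 4.1 A Central Plan

Let $\mathcal X$ be the polytope of deterministic plans that satisfy (12) for the inflow $\mu$. For $x\in\mathcal X$ define the slacks

$$a_t(x)=\min\{l_t-l_t^-,\ l_t^+-l_t\}\qquad\text{and}\qquad b_t(x)=\min\{x_t-x_t^-,\ x_t^+-x_t\}.$$

Both are concave and nonnegative on $\mathcal X$.

**Lemma 4.1** *If $\mathcal X\neq\emptyset$, then there is $\hat x\in\mathcal X$ such that for all $x\in\mathcal X$, $1\le j\le T$ and $0\le i\le j$,*

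$$a_j(x)+\sum_{i<t\le j}b_t(x)\le5\Big(a_j(\hat x)+\sum_{i<t\le j}b_t(\hat x)\Big).$$

**Proof:** In terms of levels, (12) bounds the quantities $l_t$ and $l_t-l_{t-1}$. The feasible level vectors are therefore closed under componentwise maxima and minima, and there is a highest and a lowest one. Let $r_t$ be their difference at time $t$. The average $x^\circ$ of the two corresponding plans satisfies $a_t(x^\circ)\ge r_t/2$.

Let $x^*$ maximize $\sum_tt\,b_t(x)$ over $\mathcal X$. Fix $x\in\mathcal X$, and put $d=x-x^*$ and $\Delta_t=d_1+\dots+d_t$. Then $|\Delta_t|\le r_t$.

For each $h>0$, split the sets $\{t:\Delta_t>h\}$ and $\{t:\Delta_t<-h\}$ into maximal runs of consecutive indices. Integrating over $h$ expresses $d$ as a finite nonnegative combination of *moves*

$$g=\pm(\mathbf e_\sigma-\mathbf e_\tau),\qquad1\le\sigma<\tau\le T+1,$$

where $\mathbf e_t$ is the $t$-th unit vector and $\mathbf e_{T+1}=0$. Every nonzero entry of a move has the sign of the corresponding entry of $d$, and the same holds for partial sums. Consequently, each move is a feasible direction at $x^*$. Moreover, the moves with $\sigma\le j<\tau$ have total weight $|\Delta_j|$.

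Along a move, the one-sided derivative of $b_t$ at $x^*$ equals $\pm1$ for $t\in\{\sigma,\tau\}$ and vanishes otherwise. If $\tau\le T$, the derivative of $b_\tau$ must be $-1$. Otherwise the objective defining $x^*$ would increase at a rate of at least $\tau-\sigma>0$. The derivative of $\sum_{i<t\le j}b_t$ along a move is therefore at most one if $\sigma\le j<\tau$, and at most zero in all other cases.

Since the moves agree in sign with $d$, the derivative of $b_t$ along $d$ is the weighted sum of its derivatives along the moves. Concavity now gives

$$\sum_{i<t\le j}b_t(x)\le\sum_{i<t\le j}b_t(x^*)+r_j .$$

We also have $a_j(x)\le a_j(x^*)+r_j$. As $2r_j\le4a_j(x^\circ)$, the plan $\hat x=(x^*+4x^\circ)/5$ has the required property, again by concavity. ∎

### 4.2 Near-Optimality of Affine Release Rules

**Theorem 4.1** *Let $\pi$ be a policy with nonnegative releases, profit $v$ and risk $\rho(\pi)<\epsilon\le1/300$. For every $\delta\in(0,1]$ there is an affine policy with profit at least $(1-\delta)v$ and risk at most $300\,\epsilon/\delta^2$. In particular,*

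$$\rho^{\rm aff}\le300\,\rho^\star$$

*for every horizon, all bounds in (12), and all $\mu$ and $\Sigma\succ0$.*

**Proof:** We first center the ellipsoid of Lemma 3.1. Let $\theta=\|\xi^0-\mu\|_{\mathcal U_Q}<1$. Then $\pi$ is safe on $\mu+(1-\theta)\,\mathcal U_Q$. After replacing $Q$ by $Q/(1-\theta)^2$, the policy is safe on $\mu+\mathcal U_Q$, and

$$\langle Q,\Sigma\rangle\le\frac{\epsilon-\theta^2}{(1-\theta)^2}\le\frac{\epsilon}{1-\epsilon}. \tag{13}$$

The last inequality is equivalent to $(\theta-\epsilon)^2\ge0$.

Next we find a profitable plan. Write $\Sigma=\sum_iv_iv_i^{\mathsf T}$ with $Q$-orthogonal vectors $v_i$. With independent uniform signs, the random vector $\mu+\sum_i\pm v_i$ has a distribution in $\mathcal P$. By (13), it takes values in $\mu+\mathcal U_Q$. The expected releases of $\pi$ under this distribution thus form a plan $x^\dagger\in\mathcal X$ with $c^{\mathsf T}x^\dagger\ge v$.

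Let $\hat x$ be the plan from Lemma 4.1. Put $\hat a_t=5a_t(\hat x)$, $\hat b_t=5b_t(\hat x)$ and $\mathcal L_t=[-\hat a_t,\hat a_t]\times[-\hat b_t,\hat b_t]$. We show that $\mathcal U_Q$ is recoverable within $\mathcal L$.

Fix $z\in\mathcal U_Q\cap\mathcal N_j$ and write $\zeta_t=z_1+\dots+z_t$, so that $\zeta_j=0$. The average of the releases of $\pi$ at $\mu+z$ and $\mu-z$ is a plan $x\in\mathcal X$. Let $u_t$ and $h_t$ be half the differences of the releases and of the levels in these two scenarios. Then

$$|u_t|\le b_t(x),\qquad|h_t|\le a_t(x),\qquad h_t=h_{t-1}+z_t-u_t,\qquad h_j=0 .$$

Define $a'_j=0$ and $a'_t=\hat a_t$ for $t>j$. Let $\operatorname{dist}(i,t)=\operatorname{dist}(t,i)=\sum_{i<\tau\le t}\hat b_\tau$ for $i\le t$. Lemma 4.1 implies

$$|\zeta_t-\zeta_i|\le|h_i|+a_t(x)+\sum_{i<\tau\le t}b_\tau(x)\le a'_i+a'_t+\operatorname{dist}(i,t)\qquad\forall\,j\le i<t\le T. \tag{14}$$

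For $t\ge j$ set

$$\omega_t=\min_{j\le i\le T}\{\zeta_i+a'_i+\operatorname{dist}(i,t)\}.$$

Then $|\omega_t-\omega_{t-1}|\le\hat b_t$ for $t>j$. The choice $i=t$ gives $\omega_t\le\zeta_t+a'_t$, and (14) gives $\omega_t\ge\zeta_t-a'_t$. In particular, $\omega_j=0$. The decisions that vanish up to time $j$ and equal $\omega_t-\omega_{t-1}$ afterwards therefore show that $z\in\Gamma_j$.

Theorem 2.1 now yields a causal $X$ with $(GX+F)\,\mathcal U_Q\subseteq\sqrt\kappa\,\mathcal L$. The plan $\bar x=(1-\delta)x^\dagger+\delta\hat x$ has slacks of at least $\delta\hat a_t/5$ and $\delta\hat b_t/5$. Hence the policy $\bar x+X(\xi-\mu)$ is safe on $\mu+\frac{\delta}{5\sqrt\kappa}\,\mathcal U_Q$. By Markov's inequality and (13), its risk is at most

$$\frac{25(2+\sqrt2)^2}{\delta^2}\cdot\frac{\epsilon}{1-\epsilon}\le\frac{300\,\epsilon}{\delta^2}.$$

Its profit is $c^{\mathsf T}\bar x\ge(1-\delta)v$, because $c\ge0$ and $\hat x\ge0$.

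Finally, truncating the releases of a policy at zero does not change the policy where it is safe. Policies with nonnegative releases thus come arbitrarily close to $\rho^\star$. The last claim follows by taking $\delta=1$ if $\rho^\star<1/300$, and it is trivial otherwise. ∎

**Remark 4.1** If releases must be nonnegative in every scenario, the affine rule of Theorem 4.1 can be truncated at zero. This neither increases its risk nor decreases its profit. The structure of (12), on the other hand, is essential. Example 3.2 shows that one additional interval constraint per stage can make the loss proportional to $T$.

## A An Inequality for Block Matrices

Boyd and Doyle [6] bound the absolute sum of an impulse response in terms of the Hankel singular values. The following lemma gives a version for time-varying systems with arbitrary weights.

**Lemma A.1** *Let $E=(E_{tj})_{t,j=1}^T$ be a block matrix whose corners $(E_{tj})_{t\ge\tau>j}$, $\tau=2,\dots,T$, have nuclear norm at most $n$. Then, for all nonnegative unit vectors $u,v\in\mathbb R^T$,*

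$$\sum_{t>j}u_tv_j\|E_{tj}\|_F\le2n .$$

**Proof:** Partition $[0,1)$ into consecutive half-open intervals $I_1,\dots,I_T$ of lengths $u_t^2$. Partition it a second time into consecutive half-open intervals $I'_1,\dots,I'_T$ of lengths $v_j^2$. For $\sigma\in[0,2]$, let $m_{tj}(\sigma)$ be the Lebesgue measure of $\{r\in I_t:\sigma-r\in I'_j\}$. Then

$$\sum_jm_{tj}(\sigma)\le u_t^2,\qquad\sum_tm_{tj}(\sigma)\le v_j^2,\qquad\int_0^2m_{tj}(\sigma)\,\mathrm d\sigma=u_t^2v_j^2. \tag{15}$$

Fix $\sigma$, and call a pair $(t,j)$ *active* if $t>j$, $m_{tj}(\sigma)>0$ and $E_{tj}\neq0$. As $r$ increases, the index of the interval $I_t$ containing $r$ does not decrease, while that of the interval $I'_j$ containing $\sigma-r$ does not increase. Any two active pairs $(t,j)$ and $(t',j')$ therefore satisfy $t\ge t'$ or $j\ge j'$. In either case $t>j'$. All active pairs thus lie in a single corner.

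Define a block matrix $V$ by

$$V_{tj}=\frac{m_{tj}(\sigma)}{u_tv_j}\cdot\frac{E_{tj}}{\|E_{tj}\|_F}$$

for active pairs, and by $V_{tj}=0$ otherwise. For block vectors $g$ and $h$, the Cauchy–Schwarz inequality and (15) give

$$|g^{\mathsf T}Vh|\le\sum_{\rm active}m_{tj}(\sigma)\,\frac{|g_t|}{u_t}\,\frac{|h_j|}{v_j}\le|g|\,|h| .$$

So $V$ has spectral norm at most one, and it vanishes outside one corner. By the duality of the spectral and nuclear norms,

$$\sum_{\rm active}\frac{m_{tj}(\sigma)}{u_tv_j}\,\|E_{tj}\|_F=\langle V,E\rangle\le n .$$

Integrating over $\sigma\in[0,2]$ and using the identity in (15) proves the lemma. ∎
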